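\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\numberwithin{equation}{section}
\numberwithin{thm}{subsection}

\newcommand{\supp}{\mathop\mathrm{supp}\nolimits}
\newcommand{\graph}{\mathop\mathrm{gr}\nolimits}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\begin{frontmatter}

\title{A converse to the essential closure theorem for tame supports of multivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be the support of a $k$-copula and let $2\le n<k$. Suppose that $S$ is semialgebraic or, more generally, definable in an o-minimal structure. We show that $S$ is the support of a copula whose first $n$ variables have a joint density and determine the other variables if and only if $S$ is essentially closed along the first $n$ coordinates. Neither $n\ge2$ nor the restriction on $S$ can be omitted. If such a set is essentially closed along every pair of coordinates, then it is also the support of a copula in which each variable determines all the others.
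\end{abstract}

\end{frontmatter}

\section{Introduction}

Where a measure with uniform marginals can put its mass is an old question. The duality theorems of Strassen \cite{St} and Kellerer \cite{Ke} decide whether a closed set contains the support of a copula; see \cite{CW} for a recent geometric treatment. Coscia, Tassy and Winkler \cite{CTW} determined when a closed planar set is exactly a support (see also \cite[Section 3.4]{BFW}). These are convex problems. Convexity is lost once some variables are required to be functions of the others, and examples of Laczkovich \cite{La} and Kun \cite{Ku} show that Hall-type conditions are then no longer sufficient.

Ruankong and Sumetkijakan \cite{RS} approached such copulas through essential closures, a notion developed further in \cite{R}. Their main theorem concerns the copula of $(\mathbf U,\mathcal F(\mathbf U))$, where the law of $\mathbf U$ is equivalent to Lebesgue measure on $[0,1]^n$. It identifies the support with the $n$-essential closure of the graph of a version of $\mathcal F$, and so makes essential closedness a necessary condition. We prove a converse. Call a set \emph{tame} if it is definable in an o-minimal structure, as all semialgebraic sets are. For $n\ge2$, a tame support of a copula is the support of a copula of the form $(\mathbf U,\mathcal F(\mathbf U))$ with $\mathbf U$ absolutely continuous if and only if it is essentially closed along the first $n$ coordinates. We also characterize the tame supports which occur under the exact hypothesis of \cite{RS} (Theorem \ref{main}). The set may have any codimension, singularities, and pieces of different dimensions. The converse fails for $n=1$, and it fails for general compact sets. However, a tame support which is essentially closed along every pair of coordinates is the support of a copula in which any one variable determines the rest (Theorem \ref{mutual}). In particular, for a tame planar set which is the closure of its interior, the criterion of \cite{CTW} also characterizes the supports of mutual complete dependence copulas.

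The main step is to show that every tame support of a copula is the support of a copula having a density with respect to surface measure (Theorem \ref{smooth}). We then remove the randomness from this copula. The second step is in the tradition of the purification theorems of \cite{DWW} and \cite{GKRS}, which preserve finitely many integrals and finitely many linear projections of a planar density, respectively. Two further ideas are borrowed. Compactness of conditional expectation operators is used to study sums of univariate functions, as in Breiman and Friedman \cite{BF}. Complete dependence and full support are obtained together by Baire category, as Dietrich and Trutschnig \cite{DT} did for the whole square.

Section 2 collects the background on copulas and tame sets. Section 3 states a proposition about marginals on manifolds and deduces the main results from it. That proposition is proved in Section 4.

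\section{Preliminaries}

\subsection{Multivariate copulas and their supports}

Except for Lebesgue and surface measures, all measures are finite, and they are positive unless called signed. We write $\|\cdot\|$ for the total variation norm, $\psi_*\tau$ for the image of $\tau$ under $\psi$, and $\lambda_d$ for $d$-dimensional Lebesgue measure. An absolutely continuous measure on $\mathbb R^d$ is identified with its density. A \emph{standard subspace} $W$ of $\mathbb R^k$ is one spanned by standard basis vectors, $\pi_W$ is the projection onto it, and $\pi_i$ is the $i$-th coordinate.

A measure on $[0,1]^k$ is \emph{$k$-stochastic} if its image under each $\pi_i$ is uniform on $[0,1]$. A \emph{$k$-copula} $C$ is the distribution function of such a measure $V_C$, and $\supp C$ means $\supp V_C$. The following standard consequence of duality (compare \cite{St,Ke}) expresses the property of being a support by linear inequalities.

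\begin{prop}\label{dual}
A nonempty compact set $S\subseteq[0,1]^k$ is the support of a $k$-copula if and only if, for every open set $G$ meeting $S$,
\[
\inf\Big\{\sum_{i=1}^k\int_0^1g_i\,d\lambda_1\colon g_i\in C[0,1],\ \sum_{i=1}^kg_i\circ\pi_i\ge\chi_G\text{ on }S\Big\}>0 .
\]
\end{prop}

\begin{proof}
If $S=\supp C$, the infimum is at least $V_C(G)$. Conversely, for $f\in C(S)$ let $p(f)$ be the same infimum with $f$ in place of $\chi_G$. A sum which is nonnegative on $S$ cannot have negative total integral, since large multiples of it could be added to the constant $1$. Hence $p$ is finite and sublinear. Given an open set $G'$ meeting $S$, choose $f\in C(S)$ and an open set $G$ meeting $S$ with $\chi_G\le f\le\chi_{G'}$ on $S$. The Hahn--Banach theorem gives a linear functional $L\le p$ with $L(f)=p(f)>0$. It is positive and satisfies $L(g\circ\pi_i)=\int g\,d\lambda_1$. So it is a $k$-stochastic measure on $S$ which charges $G'$. Average these measures over a countable base.
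\end{proof}

\subsection{Multivariate complete dependence}

When $k=n+m$ with $n,m\ge1$, we write $W_0$ for the span of the first $n$ basis vectors and $\pi_0=\pi_{W_0}$.

\begin{defn}
A $k$-copula $C$ is an \emph{$(n,m)$-dependence copula} if $V_C$ is the law of $(\mathbf U,\mathcal F(\mathbf U))$ for a Borel map $\mathcal F\colon[0,1]^n\to[0,1]^m$. The law of $\mathbf U$ is called its \emph{base}. We call $C$ a \emph{mutual complete dependence copula} if, under $V_C$, every coordinate is almost surely a Borel function of any one coordinate.
\end{defn}

Up to the order of the variables, the $(n,m)$-dependence copulas are the bipartite dependence copulas of \cite{RS}. Even a finite union of segments may be the support of a copula without being the support of one of these. The next example uses the ergodic obstruction of \cite{La}.

\begin{ex}\label{rotation}
Let $T$ be an irrational rotation of $[0,1)$, and let $S$ be the closure of the union of the diagonal and the graph of $T$. Then $S$ is the support of the average of two copulas. Suppose that $f$ preserves $\lambda_1$ and $(x,f(x))\in S$ almost everywhere. With $A=\{f=T\}$ we get $\chi_{A^c}+\chi_{T(A)}=1$ almost everywhere. Thus $A$ is invariant, hence null or conull, and the copula of $(U,f(U))$ has a support smaller than $S$.
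\end{ex}

\subsection{Tame sets}

Fix an o-minimal expansion of the real field. Sets, maps and families definable in it, with parameters, are called \emph{tame}. The reader may take tame to mean semialgebraic. We use the following standard facts \cite{vdD}.

\begin{enumerate}
\item[(T1)] A tame set has finitely many connected components, and they are tame. It can be partitioned into finitely many $C^1$ cells on which finitely many given tame maps are $C^1$ and of constant rank. A $C^1$ cell is a submanifold which is the image of a connected open subset of some $\mathbb R^e$ under a tame $C^1$ diffeomorphism.
\item[(T2)] If $A\neq\emptyset$ is tame, then $\dim(\overline A\setminus A)<\dim A$. After finitely many vertical lines are deleted from a one-dimensional tame planar set, its components are graphs of continuous functions.
\item[(T3)] A tame family of nonempty sets has a tame choice function.
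\item[(T4)] In a tame family of sets, the number of components is bounded. For a tame family of real functions on intervals there is $N$ such that each function, after at most $N$ points are deleted, is $C^1$ and monotone on every remaining interval.
\end{enumerate}

\section{Essential closedness and the main results}

\subsection{Essential closedness and webs}

In \cite{RS}, the \emph{$d$-essential closure} $\widehat A^{\,d}$ consists of the points $x$ such that every open neighborhood $G$ of $x$ satisfies $\lambda_d^*(\pi_W(G\cap A))>0$ for some $d$-dimensional standard subspace $W$. For a converse we have to keep track of $W$.

\begin{defn}
Let $W$ be a $d$-dimensional standard subspace. A closed set $S$ is \emph{essentially closed along $W$} if $\lambda_d(\pi_W(G\cap S))>0$ for every open set $G$ meeting $S$.
\end{defn}

Such a set satisfies $S=\widehat S^{\,d}$. The closure of an open set is essentially closed along every standard subspace.

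We allow the components of a $C^1$ submanifold $D$ to have different dimensions, and $\vol_D$ denotes the surface measure on each of them.

\begin{defn}
A \emph{web} is a nonempty tame $C^1$ submanifold $D\subseteq[0,1]^k$ together with a list $\varphi_1,\dots,\varphi_r$ of $r\ge2$ coordinates whose differentials on $D$ are pairwise linearly independent at every point. The \emph{marginals} of a signed measure $\tau$ on $\overline D$ are $\tau_i=(\varphi_i)_*\tau$. We put
\[
d(\sigma,\tau)=\sum_{i=1}^r\|\sigma_i-\tau_i\|.
\]
\end{defn}

The number $r$ may exceed the dimension of $D$. The proof of the next proposition occupies Section \ref{proofs}.

\begin{prop}\label{web}
Let $D$ be a web.
\begin{enumerate}
\item Let $\psi_1,\dots,\psi_q$ be projections onto standard subspaces which are submersions on $D$. Let $\tau$ be a measure on $\overline D$ whose images under them are absolutely continuous. For every $\delta>0$ there is a measure $\sigma\ll\vol_D$ with $\sum_i\|(\psi_i)_*\sigma-(\psi_i)_*\tau\|<\delta$.
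\item Let $\mu$ be a measure on $\overline D$ which charges every nonempty open subset of $D$ and whose marginals have densities $\mu_i\le1$. Put
\[
P=\{p\in\overline D\colon\mu_i(\varphi_i(p))>0\text{ for all }i\}.
\]
There is a measure $\rho_\circ$, equivalent to $\vol_D|_P$, with the same marginals as $\mu$. It charges every nonempty open subset of $D$.
\item In (2), one can choose $\rho_\circ$ and Borel sets $P_1\subseteq P_2\subseteq\cdots\subseteq\overline D$ with the following properties. The union of the $P_l$ carries every measure on $\overline D$ whose marginals are at most those of $\mu$. For every $l$ and $\eta>0$ there is $\delta>0$ such that, if $\tau$ is a measure on $P_l$ with absolutely continuous marginals, $\sigma\ll\vol_D$ and $d(\sigma,\tau)<\delta$, then some signed measure $\theta\ll\vol_D$ satisfies
\[
d(\theta,\tau)=0,\qquad\theta\ge-\eta\rho_\circ,\qquad\|\theta-\sigma\|\le\eta .
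\]
\end{enumerate}
\end{prop}

\subsection{Tame supports of multivariate copulas}

\begin{lemma}\label{sheets}
Let $S$ be a tame set which is the support of a $k$-copula. There are disjoint connected tame $C^1$ submanifolds $D_1,\dots,D_s$, open in $S$ and with dense union, such that the following hold on each $D_\alpha$.
\begin{enumerate}
\item Every $\pi_W$ has constant rank, and every coordinate has rank one.
\item If $(\pi_i,\pi_j)$ has rank one, then $\pi_j=\gamma\circ\pi_i$ on $\overline{D_\alpha}$ for a continuous function $\gamma$.
\item If $S$ is essentially closed along $W$, then $\pi_W$ is a submersion.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $S$ into $C^1$ cells. Every nonempty open subset of $S$ contains a point near which $S$ coincides with one cell: take a cell of largest dimension among those meeting it, and use (T2). Ranks are lower semicontinuous, so they are locally constant on a dense open subset of each cell. Hence the points near which $S$ coincides with one cell and all ranks are constant form a tame dense open subset of $S$. Consider its components. No coordinate has rank zero on one of them, because a $k$-stochastic measure vanishes on every hyperplane $\{\pi_i=t\}$.

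If $(\pi_i,\pi_j)$ has rank one on a component, its image is a one-dimensional tame planar set. Delete the finitely many hyperplanes $\{\pi_i=t\}$ given by (T2), which are nowhere dense in that component. Do this for all such pairs, and let the $D_\alpha$ be the components of what remains. On $D_\alpha$, a pair of rank one now satisfies $\pi_j=\gamma\circ\pi_i$ with $\gamma$ defined on the interval $\pi_i(D_\alpha)$. Both coordinates have rank one, so $\gamma$ is $C^1$ with nonvanishing derivative. Being bounded and monotone, it extends continuously to the closed interval. This proves (2). Finally, a map of constant rank which is not a submersion has a null image, which proves (3).
\end{proof}

\begin{thm}\label{smooth}
Let $S$ be a tame set which is the support of a $k$-copula, and let $D=D_1\cup\dots\cup D_s$ be as in Lemma \ref{sheets}. Then $S$ is the support of a $k$-stochastic measure $\rho_\circ\ll\vol_D$. If $k\ge2$ and $S$ is essentially closed along every two-dimensional standard subspace, then $\rho_\circ$ can be taken equivalent to $\vol_D$.
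\end{thm}

\begin{proof}
Let $\mu$ be $k$-stochastic with support $S$. Write $\mu=\sum_\alpha\mu^\alpha$, where $\mu^\alpha$ is carried by $\overline{D_\alpha}$ and $\mu^\alpha\ge\mu|_{D_\alpha}$.

If $D_\alpha$ is a curve, then $\overline{D_\alpha}\setminus D_\alpha$ is finite and $\pi_1$ is a local diffeomorphism on $D_\alpha$. Hence $\mu^\alpha\ll\vol_{D_\alpha}$, and we put $\rho_\circ^\alpha=\mu^\alpha$. Otherwise, call two coordinates equivalent if their differentials on $D_\alpha$ are proportional, and list the first coordinate of each class. There are at least $\dim D_\alpha\ge2$ classes, so $D_\alpha$ becomes a web. Apply Proposition \ref{web} to $\mu^\alpha$ to obtain $\rho_\circ^\alpha$. By Lemma \ref{sheets}(2), the two measures have the same image under all $k$ coordinates. Thus $\rho_\circ=\sum_\alpha\rho_\circ^\alpha$ is as required.

Under the additional hypothesis, $D$ itself is a web with all $k$ coordinates listed, by Lemma \ref{sheets}(3). Apply Proposition \ref{web} to this web and to $\mu$. Here $\mu_i=1$, so $P=S$.
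\end{proof}

\subsection{Tame supports of bipartite dependence copulas}

We first record the necessary condition. The argument is essentially that of \cite[Theorem 3.3.3]{RS}. If the graph is restricted instead of refined, only one half of the equivalence assumed there is needed.

\begin{lemma}\label{formula}
Let $C$ be the $(n,m)$-dependence copula of $(\mathbf U,\mathcal F(\mathbf U))$, and suppose that its base is absolutely continuous. Then $\supp C$ is essentially closed along $W_0$, and there is a Borel set $E$ with $\mathbf U\in E$ almost surely such that
\[
\supp C=\widehat{\graph(\mathcal F|_E)}^{\,n}.
\]
\end{lemma}

\begin{proof}
Let $E=\{u\colon(u,\mathcal F(u))\in\supp C\}$. The graph of $\mathcal F|_E$, and hence its essential closure, lies in $\supp C$. If an open set $G$ meets $\supp C$, then $\mathbf U$ belongs to $\pi_0(G\cap\graph(\mathcal F|_E))$ with probability $V_C(G)>0$. This projection therefore has positive Lebesgue measure.
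\end{proof}

For the converse, let $S$ be the tame support of a $k$-stochastic measure $\mu$. We use the proof of Theorem \ref{smooth} in two settings.
\begin{enumerate}
\item[(I)] $S$ is essentially closed along $W_0$, and $n\ge2$. The webs are $D_1,\dots,D_s$. The map $\pi=\pi_0$ is a submersion on each of them, so each list contains $\pi_1$ and $\pi_2$.
\item[(II)] $S$ is essentially closed along every two-dimensional standard subspace. There is a single web $D$, which lists all coordinates, and sums over $\alpha$ have one term. The map $\pi$ is either one coordinate, or $\pi_0$ with $n\ge2$.
\end{enumerate}
Let $\mathcal A$ be the set of sums $\sum_\alpha\rho^\alpha$, where $\rho^\alpha$ is absolutely continuous with respect to the surface measure of the $\alpha$-th web and has the same marginals as $\mu^\alpha$. This is a convex set of $k$-stochastic measures on $S$. It contains $\rho_\circ=\sum_\alpha\rho_\circ^\alpha$, whose terms we choose as in Proposition \ref{web}(3).

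For probability measures on $S$ put
\begin{align*}
\Delta_\pi(\rho)&=\inf_F\int|x-F(\pi(x))|\,d\rho(x),\\
d_\pi(\rho,\rho')&=\mathcal W(\rho,\rho')+\|\pi_*\rho-\pi_*\rho'\|.
\end{align*}
Here $F$ ranges over continuous maps into $\mathbb R^k$, and $\mathcal W$ is the $1$-Wasserstein distance. The metric $d_\pi$ is complete, and $\Delta_\pi$ is weakly upper semicontinuous. Bounded Borel maps $F$ give the same infimum. Moreover, $\Delta_\pi(\rho)=0$ if and only if $x$ is $\rho$-almost surely a Borel function of $\pi(x)$.

\begin{lemma}\label{purify}
In settings (I) and (II), for every $\rho\in\mathcal A$ and $\varepsilon>0$ there is $\rho'\in\mathcal A$ with $d_\pi(\rho,\rho')<\varepsilon$ and $\Delta_\pi(\rho')<\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\tau^\alpha$ be the restriction of $\rho^\alpha$ to the set $P_l$ of the $\alpha$-th web, with $l$ so large that $\tau=\sum_\alpha\tau^\alpha$ satisfies $\|\rho-\tau\|\le\eta$. Partition $S$ into nonempty Borel sets $B_1,\dots,B_L$ of diameter at most $\eta$. Let $q_b(u)$ be the conditional probability of $B_b$ under $\tau$ given $\pi=u$, chosen Borel and with $\sum_bq_b=1$.

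Divide the target cube of $\pi$ into cubes $Q$ of side $1/N$, and attach to them independent variables $\xi_Q$, uniform on $[0,1)$. For $u\in Q$, let $b(u)$ be the index $b$ with $\sum_{c<b}q_c(u)\le\xi_Q<\sum_{c\le b}q_c(u)$. Define, $\tau$-almost everywhere,
\[
h_N(x)=\frac{\chi_{\{b(\pi(x))=b\}}}{q_b(\pi(x))}\qquad(x\in B_b).
\]
Then $\mathbb E\,h_N(x)=1$. For every outcome, $\pi_*(h_N\tau)=\pi_*\tau$, and $h_N\tau$ is carried by $\{x\colon x\in B_{b(\pi(x))}\}$.

Suppose that $\zeta\le\tau$, and that $\psi$ is a real Borel function such that the conditional laws $\zeta_t$ of $\zeta$ given $\psi=t$ have atomless images under $\pi$. We claim that
\begin{equation}\label{lln}
\mathbb E\,\|\psi_*(h_N\zeta)-\psi_*\zeta\|\longrightarrow0\qquad(N\to\infty).
\end{equation}
Discarding a part of $\zeta$ changes the left side by at most twice the discarded mass, and it preserves the hypothesis. So we may assume that the denominators in $h_N$ are at least some $\kappa>0$. Values of $h_N$ over different cubes are independent. Therefore
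\[
\mathbb E\Big(\int h_N\,d\zeta_t-1\Big)^2\le\kappa^{-2}\sum_Q\zeta_t(\pi^{-1}Q)^2\longrightarrow0,
\]
and \eqref{lln} follows by dominated convergence.

The claim applies to $\zeta=\tau|_{B_b}$ with $\psi$ constant. It also applies to $\zeta=\tau^\alpha$ and a listed coordinate $\psi$, provided that some other listed coordinate is a component of $\pi$. Indeed, those two coordinates have a joint density under $\tau^\alpha$. The only remaining case is $\psi=\pi$ in setting (II), and there the marginal is preserved exactly. Hence we can choose $N$ and an outcome $h$ of $h_N$ such that
\[
\sum_b|(h\tau)(B_b)-\tau(B_b)|\le\eta
\]
and every $d(h\tau^\alpha,\tau^\alpha)$ is as small as we wish. Proposition \ref{web}(3) then gives absolutely continuous signed measures $\theta^\alpha\ge-\eta\rho_\circ^\alpha$, with the marginals of $\tau^\alpha$, whose sum $\theta$ satisfies $\|\theta-h\tau\|\le\eta$. Put
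\[
\rho'=(1-\eta)(\rho-\tau+\theta)+\eta\rho_\circ .
\]
Then $\rho'\in\mathcal A$ and $\|\rho'-h\tau\|\le4\eta$. Consequently $\|\pi_*\rho'-\pi_*\rho\|\le5\eta$ and $\sum_b|\rho'(B_b)-\rho(B_b)|\le6\eta$, so $d_\pi(\rho,\rho')\le(6+6\sqrt k)\eta$. Taking for $F(u)$ a fixed point of $B_{b(u)}$ gives $\Delta_\pi(\rho')\le(1+4\sqrt k)\eta$. It remains to take $\eta$ small.
\end{proof}

We can now prove the converse. Together with Proposition \ref{dual}, its first part is a criterion in terms of the set $S$ alone.

\begin{thm}\label{main}
Let $n\ge2$ and $m\ge1$, and let $S\subseteq[0,1]^{n+m}$ be a compact tame set.
\begin{enumerate}
\item $S$ is the support of an $(n,m)$-dependence copula with absolutely continuous base if and only if $S$ is the support of a copula and is essentially closed along $W_0$.
\item $S$ is the support of an $(n,m)$-dependence copula with base equivalent to $\lambda_n$ on $[0,1]^n$ if and only if $S$ is the support of a copula whose first $n$ variables have a law equivalent to $\lambda_n$ on $[0,1]^n$.
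\end{enumerate}
\end{thm}

\begin{proof}
Necessity follows from Lemma \ref{formula} in (1) and is trivial in (2).

For sufficiency in (1), work in setting (I). Let $\mathcal X$ be the closure of $\mathcal A$ for $d_{\pi_0}$. It is a complete metric space of $k$-stochastic measures on $S$. Since $\pi_0$ is a submersion on each web, every $\rho\in\mathcal A$ satisfies $(\pi_0)_*\rho\ll\lambda_n$, and this passes to $\mathcal X$. The sets $\{\Delta_{\pi_0}<\varepsilon\}$ are open in $\mathcal X$, and they are dense by Lemma \ref{purify}. If an open set $G$ meets $S$, then $\{\rho\colon\rho(G)>0\}$ is open. It is dense because it contains $(1-t)\rho+t\rho_\circ$ for $\rho\in\mathcal A$ and $0<t<1$. Let $\varepsilon$ run through a null sequence and $G$ through a countable base. Baire's theorem gives $\rho\in\mathcal X$ with $\Delta_{\pi_0}(\rho)=0$ and $\supp\rho=S$. This proves (1).

For (2), start from a measure $\mu$ with $(\pi_0)_*\mu$ equivalent to $\lambda_n$. Its support $S$ is essentially closed along $W_0$, so we are again in setting (I). We show that $(\pi_0)_*\rho_\circ$ is equivalent to $\lambda_n$. Let $E\subseteq[0,1]^n$ be a Borel set with $\rho_\circ(\pi_0^{-1}E)=0$. Fix $\alpha$, let $P$ be the set in Proposition \ref{web}(2) for $\mu^\alpha$, and put $Z=P\cap\pi_0^{-1}E$. Then $\vol_{D_\alpha}(Z)=0$, while $\tau=\mu^\alpha|_{\pi_0^{-1}E}$ is carried by $Z$. Apply Proposition \ref{web}(1) to $\tau$, using $\pi_0$ and the listed coordinates. The set $Z$ is an intersection of preimages under these maps. So the approximating measure $\sigma$ has mass at least $\|\tau\|-\delta$, and at most $\delta$ of it lies outside $Z$. As $\sigma(Z)=0$ and $\delta$ is arbitrary, $\tau=0$. Thus $\mu(\pi_0^{-1}E)=0$, and $\lambda_n(E)=0$.

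Now consider the set of $\rho\in\mathcal X$ for which the density of $(\pi_0)_*\rho$ vanishes on a subset of $[0,1]^n$ of measure less than $\varepsilon$. It is open, because $\lambda_n\{f'=0\}\le\lambda_n\{f\le c\}+\|f-f'\|/c$ for $c>0$. It is dense, by mixing with $\rho_\circ$. Adding these sets to the Baire argument proves (2).
\end{proof}

\begin{thm}\label{mutual}
Let $k\ge2$, and let $S$ be a tame set which is the support of a $k$-copula. Suppose that $S$ is essentially closed along every two-dimensional standard subspace, as is the case if $S$ is the closure of its interior.
\begin{enumerate}
\item $S$ is the support of a mutual complete dependence copula.
\item For $2\le n<k$, the set $S$ is the support of an $(n,k-n)$-dependence copula with base equivalent to $\lambda_n$ on $[0,1]^n$ if and only if it is essentially closed along $W_0$ and $\pi_0(S)=[0,1]^n$.
\end{enumerate}
\end{thm}

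\begin{proof}
Work in setting (II). On $k$-stochastic measures, $d_{\pi_j}=\mathcal W$ for $j=1,\dots,k$. So the Baire argument can be run in the weak closure of $\mathcal A$ with all the sets $\{\Delta_{\pi_j}<\varepsilon\}$ at once. This gives (1).

In (2), necessity is clear from Lemma \ref{formula}. Conversely, $\pi_0$ is a submersion on $D$. The tame set $\pi_0(D)$ is dense in $[0,1]^n$, so it has full measure by (T2). Since $\rho_\circ$ is equivalent to $\vol_D$, its image under $\pi_0$ is equivalent to $\lambda_n$. The Baire argument of Theorem \ref{main}(2) now applies.
\end{proof}

\begin{ex}
By Archimedes' theorem, normalized area on the sphere inscribed in $[0,1]^3$ is $3$-stochastic. Theorem \ref{mutual} gives measure-preserving maps $f,g$ of $[0,1]$, invertible up to null sets, such that $(t,f(t),g(t))$ lies on the sphere for almost every $t$ and lies in any given open cap for a set of $t$ of positive measure.
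\end{ex}

Example \ref{rotation} shows that Theorem \ref{main} fails for $n=1$. Tameness cannot be omitted either.

\begin{ex}
Let $n\ge2$, and let $H\colon[0,1]\to[0,1]^n$ be a Hilbert curve, so that $H$ is continuous and $H_*\lambda_1=\lambda_n$. Put
\[
S=\{(H(|2t-1|),t)\colon t\in[0,1]\}.
\]
The only $(n+1)$-stochastic measure on $S$ is the law of $(\mathbf U,T)$, where $T$ is uniform and $\mathbf U=H(|2T-1|)$. Its support is $S$, and $\mathbf U$ has law $\lambda_n$. So $S$ satisfies the conditions in both parts of Theorem \ref{main}. But $(\mathbf U,T)$ and $(\mathbf U,1-T)$ have the same law, so $T$ is not a function of $\mathbf U$.
\end{ex}

\section{Proof of the properties of webs}\label{proofs}

Throughout this section, $D$ is a web and $\Omega=\overline D$.

\subsection{Approximation of marginals}

\begin{proof}[Proof of Proposition \ref{web}(1)]
Call $\tau$ \emph{approximable} if the conclusion holds for every $\delta$. This means that its tuple of images lies in a certain closed convex cone in a product of $L^1$ spaces. Such a cone is weakly closed. Hence approximability is preserved by countable sums of finite total mass. By the Dunford--Pettis theorem, it is also preserved by weak limits of sequences whose images have uniformly integrable densities.

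Let $M$ be a $C^1$ submanifold on which the $\psi_i$ are submersions, and let $\tau$ have compact support in one chart of $M$. In that chart, let $\sigma_\varepsilon$ be the convolution of $\tau$ with the uniform law on a ball of radius $\varepsilon$. For $p\in\supp\tau$ and small $\varepsilon$, the map $\psi_i$ sends the uniform law on $B(p,\varepsilon)$ to a measure bounded by a constant times the uniform law on $B(\psi_i(p),C\varepsilon)$. The constants do not depend on $p$ or $\varepsilon$. Thus $(\psi_i)_*\sigma_\varepsilon$ is bounded by a constant times an average of translates of $(\psi_i)_*\tau$. These densities are uniformly integrable, and $\sigma_\varepsilon\to\tau$ weakly. Taking $M=D$, we see that every measure on $D$ with absolutely continuous images is approximable.

Partition $\Omega\setminus D$ into cells on which the $\psi_i$ have constant rank. A cell on which some $\psi_i$ is not a submersion is $\tau$-null. On any other cell, the preceding paragraph reduces us to $\tau=c_*(f\lambda_e)$. Here $c$ is the tame parametrization of the cell, and $f$ is bounded and vanishes outside a compact box $Q$ in the domain of $c$. After subdividing, we may assume that for each $i$ a fixed maximal minor of the derivative of $\psi_i\circ c$ has modulus at least $2\kappa>0$ on $Q$.

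By (T3) there is a tame family of maps $c_s\colon Q\to D$, $0<s<1$, with $|c_s-c|<s$. By (T4), on each segment in $Q$ parallel to an axis, every coordinate of $c_s-c$ consists of a bounded number of monotone $C^1$ pieces. Each piece varies by at most $2s$. Hence the partial derivatives of $c_s-c$ tend to zero in $L^1(Q)$. Let $Q_s$ be the set of interior points of $Q$ near which $c_s$ is $C^1$ and at which the chosen minors for all $\psi_i\circ c_s$ exceed $\kappa$ in modulus. By (T1) and the convergence just proved, $\lambda_e(Q\setminus Q_s)\to0$.

Fix $i$, and fix the variables which do not occur in the $i$-th minor. On the resulting slice of $Q_s$, the fibers of $\psi_i\circ c_s$ are discrete. They form a tame family, so their cardinalities are bounded uniformly in $s$ and in the slice. By change of variables and Fubini's theorem, the measures $(c_s)_*(f\chi_{Q_s}\lambda_e)$ have images with uniformly bounded densities. They are carried by $D$, hence approximable, and they converge weakly to $\tau$.
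\end{proof}

\subsection{Integrals along level sets}

There are a finite measure $v$ equivalent to $\vol_D$ and measures $v_{i,t}$ with full support in $D\cap\{\varphi_i=t\}$ such that $v=\int v_{i,t}\,dt$ for each $i$,
\begin{equation}\label{bound}
(\varphi_j)_*v_{i,t}\le\lambda_1|_{[0,1]}\qquad(j\ne i,\ t\in\mathbb R),
\end{equation}
and $t\mapsto\int f\,dv_{i,t}$ is continuous for bounded continuous $f$. To see this, note that near any point each pair $(\varphi_i,\varphi_j)$ is part of a $C^1$ coordinate system. A continuous density with sufficiently small compact support therefore has the continuity property, and it satisfies \eqref{bound} up to a constant. Cover $D$ by the positivity sets of countably many such densities, and add them with rapidly decreasing coefficients.

Let $a_j\colon\mathbb R\to[0,1]$ be Borel, and let $f$ be bounded and continuous. By \eqref{bound}, the function
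\begin{equation}\label{cont}
t\longmapsto\int f\prod_{j\ne i}a_j\circ\varphi_j\,dv_{i,t}
\end{equation}
changes by at most $\sup|f|\sum_j\|a_j-a_j'\|_{L^1[0,1]}$ when the $a_j$ are replaced by other such functions $a_j'$. Approximating the $a_j$ by continuous functions shows that \eqref{cont} is continuous.

We say that $a\ge0$ is \emph{thick} on an open set $J\subseteq\mathbb R$ if it has positive integral over every nonempty open interval in $J$.

\begin{lemma}\label{thick}
Let $B\subseteq D$ be nonempty and open, fix $i$, and suppose that $a_j$ is thick on $\varphi_j(B)$ for all $j\ne i$. If $\int_{\varphi_i(B)}a_i\,d\lambda_1>0$, then $\int_B\prod_ja_j\circ\varphi_j\,dv>0$. Consequently,
\[
\int\prod_{j\ne i}a_j\circ\varphi_j\,dv_{i,t}>0\qquad\text{for almost every }t\in\varphi_i(B).
\]
\end{lemma}

\begin{proof}
Take a bounded continuous $f\ge0$ with $\{f>0\}=B$. The measure $f\,(a_i\circ\varphi_i)\,v$ is nonzero. Multiply it by the remaining factors one at a time. Before $a_j\circ\varphi_j$ is inserted, the $j$-th marginal has a continuous density by \eqref{cont}. This density is positive on an interval in $\varphi_j(B)$, so the measure remains nonzero. For the last assertion, take for $a_i$ the indicator of the set where the integral vanishes.
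\end{proof}

From now on, $\mu$ is as in Proposition \ref{web}(2). For a tuple $O=(O_1,\dots,O_r)$ of open subsets of $\mathbb R$, put
\[
\Omega(O)=\{p\in\Omega\colon\varphi_i(p)\in O_i\text{ for all }i\},\qquad D(O)=D\cap\Omega(O).
\]
Let $a_i^O$ be the density of the $i$-th marginal of $\mu|_{\Omega(O)}$, chosen with values in $[0,1]$ and zero outside $O_i$. Define the continuous functions
\[
w_i^O(t)=\int\prod_{j\ne i}a_j^O\circ\varphi_j\,dv_{i,t}\in[0,1].
\]
They increase with $O$.

\begin{lemma}\label{cores}
There is an increasing sequence of tuples $O^l$ such that $D(O^l)\ne\emptyset$, $\mu(\Omega\setminus\Omega(O^l))\to0$, and $\inf_{O_i^l}w_i^{O^l}>0$ for all $i$ and $l$.
\end{lemma}

\begin{proof}
Let $w_i$ be the function belonging to $O=(\mathbb R,\dots,\mathbb R)$. Since $\mu_j$ is thick on $\varphi_j(D)$, Lemma \ref{thick} gives $w_i>0$ almost everywhere on $\varphi_i(D)$. Choose $c>0$ so small that, with $O_i^0=\{w_i>c\}$, the set $D(O^0)$ meets each of the finitely many components of $D$. Define
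\[
O_i^{l+1}=O_i^0\cup\{w_i^{O^l}>2^{-l}\},\qquad O_i^\infty=\bigcup_lO_i^l .
\]
By induction the tuples increase. Hence $a_j^{O^l}\to a_j^{O^\infty}$ in $L^1$ and $w_i^{O^l}\to w_i^{O^\infty}$ uniformly. It follows that
\begin{equation}\label{closed}
\{w_i^{O^\infty}>0\}\subseteq O_i^\infty .
\end{equation}

We show that $\Omega(O^\infty)$ carries $\mu$. Fix a component $D'$ and a point $p\in D'\cap D(O^0)$. Let $J_j$ be the largest open interval containing $\varphi_j(p)$ with $\lambda_1(J_j\setminus O_j^\infty)=0$, and put $V=D(J_1,\dots,J_r)$. The measure $\mu$ charges every nonempty open subset of $V$ and vanishes on $V\setminus\Omega(O^\infty)$. So $a_j^{O^\infty}$ is thick on $\varphi_j(V)$.

Let $\Sigma$ be the set of points of $D'$ at which at least two of the $\varphi_j$ are endpoints of their intervals $J_j$. It is a finite union of closed submanifolds of codimension two, so $D'\setminus\Sigma$ is connected and dense in $D'$. Suppose that $q\in D'\setminus\Sigma$ is a boundary point of $V$. Then exactly one coordinate $\varphi_i(q)$ is an endpoint, and $\varphi_j(q)\in J_j$ for $j\ne i$. For each $j\ne i$, we can move slightly from $q$ along the level set of $\varphi_j$ so that $\varphi_i$ enters $J_i$. Hence $\varphi_j(q)$ lies in the open set $\varphi_j(V)$. So $q$ has an open neighborhood $B$ with $\varphi_j(B)\subseteq\varphi_j(V)$ for all $j\ne i$. By Lemma \ref{thick} and \eqref{closed}, almost all of $\varphi_i(B)$ lies in $O_i^\infty$. This contradicts the maximality of $J_i$. Therefore $D'\setminus\Sigma\subseteq V$, and $\varphi_j(\overline{D'})\subseteq\overline{J_j}$ for all $j$. Since the marginals of $\mu$ are absolutely continuous, $\mu(\overline{D'}\setminus\Omega(O^\infty))=0$.

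Thus $\Omega(O^\infty)$ carries $\mu$, and $w_i^{O^\infty}=w_i$. For large $l$ we have $w_i^{O^l}\ge c/2$ on $O_i^0$, and $w_i^{O^l}\ge w_i^{O^{l-1}}>2^{1-l}$ on the rest of $O_i^l$. Discard the initial terms of the sequence.
\end{proof}

\subsection{Correction of marginals}

In this subsection and the next, $O$ is one of the tuples in Lemma \ref{cores}. We drop the superscript $O$, and constants $C$ may depend on $O$. Put
\[
\omega=\Big(\prod_ja_j\circ\varphi_j\Big)v,\qquad P(O)=\{p\in\Omega\colon a_i(\varphi_i(p))>0\text{ for all }i\}\subseteq\Omega(O).
\]
The marginals of $\omega$ are $\omega_i=a_iw_i$. By Lemma \ref{thick}, $\omega$ charges every nonempty open subset of $D(O)$.

Let $\mathcal L^p=\bigoplus_iL^p(\omega_i)$, with the pairing $\langle f,g\rangle=\sum_i\int f_ig_i\,d\omega_i$. For a tuple $g$ of functions, write $g^\oplus=\sum_ig_i\circ\varphi_i$. For $g\in\mathcal L^1$ and $t\in O_i$ define
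\[
(Kg)_i(t)=\frac1{w_i(t)}\int\Big(\sum_{j\ne i}g_j\circ\varphi_j\Big)\prod_{j\ne i}a_j\circ\varphi_j\,dv_{i,t}.
\]
The $i$-th marginal of $g^\oplus\omega$ is $(g+Kg)_i\,\omega_i$. By \eqref{bound} and Lemma \ref{cores},
\begin{equation}\label{smoothing}
\sup_{O_i}|(Kg)_i|\le C\|g\|_1 .
\end{equation}
The function $(Kg)_i$ is continuous on $O_i$. This follows from \eqref{cont} for bounded $g$, and then from \eqref{smoothing} in general.

\begin{lemma}\label{fredholm}
Let $\mathcal N$ be the kernel of $I+K$ in $\mathcal L^1$.
\begin{enumerate}
\item Every $g\in\mathcal N$ has a version which is bounded and continuous on the sets $O_i$ and satisfies $g^\oplus=0$ everywhere on $\Omega(O)$.
\item If $f\in\mathcal L^1$ is orthogonal to $\mathcal N$, then $(I+K)(f+e)=f$ for some $e$ with $\|e\|_\infty\le C\|f\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in\mathcal L^1$ and bounded $g$ we have $\langle(I+K)f,g\rangle=\int f^\oplus g^\oplus\,d\omega$. In particular, $K$ is symmetric. If $g\in\mathcal N$, then $-Kg$ is a bounded continuous version of $g$, and $\int(g^\oplus)^2\,d\omega=0$. For this version $g^\oplus$ vanishes on $D(O)$, which is dense in $\Omega(O)$. This proves (1).

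For $i\ne j$, the image of $\omega$ under $(\varphi_i,\varphi_j)$ has density at most $a_i(s)a_j(t)\le C\omega_i(s)\omega_j(t)$. Thus $K$ has a bounded kernel, and it is compact and self-adjoint on $\mathcal L^2$. For $g\in\mathcal N$ we have $\langle Kf,g\rangle=-\langle f,g\rangle=0$. The Fredholm alternative gives $e\in\mathcal L^2$ with $(I+K)e=-Kf$ and $\|e\|_2\le C\|Kf\|_2$. Apply \eqref{smoothing} to $e=-Kf-Ke$.
\end{proof}

Suppose that $\sigma\ll v$, that $\tau$ has absolutely continuous marginals, and that $\delta=d(\sigma,\tau)$. Define the \emph{trimmed} measure
\[
\sigma'=\Big(\prod_i\min\{1,\tau_i/\sigma_i\}\circ\varphi_i\Big)\sigma .
\]
The mass removed is at most $\sum_i\int(\sigma_i-\tau_i)^+\,d\lambda_1$. Hence
\begin{equation}\label{trim}
\sigma_i'\le\tau_i,\qquad\|\sigma-\sigma'\|\le\delta,\qquad d(\sigma',\tau)\le(r+1)\delta .
\end{equation}

\begin{lemma}\label{repair}
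Let $\tau$ be a measure on $P(O)$ with absolutely continuous marginals, let $\sigma\ll v$, and put $\delta=d(\sigma,\tau)$. There is a signed measure $\theta\ll v$ with $d(\theta,\tau)=0$, $\theta\ge-C\delta\omega$ and $\|\theta-\sigma\|\le C\delta$.
\end{lemma}

\begin{proof}
Let $\sigma'$ be the trimmed measure, which is also carried by $P(O)$. Write $\tau_i-\sigma_i'=f_i\omega_i$. Then $f\ge0$ and $\|f\|_1\le(r+1)\delta$. For $g\in\mathcal N$, Lemma \ref{fredholm}(1) gives $\langle f,g\rangle=\int g^\oplus\,d(\tau-\sigma')=0$. Take $e$ from Lemma \ref{fredholm}(2), and put
\[
\theta=\sigma'+(f+e)^\oplus\omega .
\]
Its marginals are $\sigma_i'+f_i\omega_i=\tau_i$. Moreover $\theta\ge e^\oplus\omega$, and both estimates follow from $\|e\|_\infty\le C\|f\|_1$.
\end{proof}

\subsection{An inequality for nonnegative sums}

The corrections in Lemma \ref{repair} may be slightly negative. The next lemma will let us set aside a multiple of $\omega$ to absorb them, even when $\mu$ is singular.

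\begin{lemma}\label{harnack}
There is $C$ such that $\int g^\oplus\,d\omega\le C\int g^\oplus\,d\mu$ for all $g\in C[0,1]^r$ with $g^\oplus\ge0$ on $\Omega$.
\end{lemma}

\begin{proof}
Otherwise there are such tuples $g^N$ with $\int(g^N)^\oplus\,d\omega=1$ and $\int(g^N)^\oplus\,d\mu\to0$. Put $\tau=\mu|_{\Omega(O)}$, whose marginals are the $a_i$.

\emph{Step 1: a uniform lower bound.} The tuple $f=(I+K)g^N$ is orthogonal to $\mathcal N$, and $\|f\|_1=r$. With $e$ as in Lemma \ref{fredholm}(2), we have $g^N-f-e\in\mathcal N$. Subtract the continuous version of this element from $g^N$. This does not change $(g^N)^\oplus$ on $\Omega(O)$. Now $g_i^N$ is bounded and continuous on $O_i$, and $\|g^N\|_1\le C$.

For $t\in O_i$, the number $(g^N+Kg^N)_i(t)$ is an average of $(g^N)^\oplus$ over a subset of $D(O)$, so it is nonnegative. By \eqref{smoothing}, $g_i^N\ge-M$ on $O_i$, with $M>0$ independent of $N$.

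\emph{Step 2: passage to a limit.} Put $h_i^N=\min\{g_i^N,(r-1)M\}$. On $\Omega(O)$ we have
\[
0\le(h^N)^\oplus\le(g^N)^\oplus,\qquad0\le(g_i^N-h_i^N)\circ\varphi_i\le(g^N)^\oplus .
\]
Since $\omega_i\le a_i$, it follows that $\int(g_i^N-h_i^N)\,d\omega_i\le\int(g^N)^\oplus\,d\tau\to0$. Along a subsequence, each $h_i^N$ converges weak$^*$ in $L^\infty(O_i,\lambda_1)$ to a bounded Borel function $h_i$. Then $\int(h^N)^\oplus\,d\zeta\to\int h^\oplus\,d\zeta$ for every measure $\zeta$ on $\Omega(O)$ with absolutely continuous marginals. Applying this to restrictions of $v$ and $\tau$, and to $\omega$, we obtain
\begin{equation}\label{limit}
h^\oplus\ge0\ \ v\text{-a.e.\ on }D(O),\qquad h^\oplus=0\ \ \tau\text{-a.e.},\qquad\int h^\oplus\,d\omega=1 .
\end{equation}

\emph{Step 3: semicontinuity.} For $s\in O_i$ let
\[
\ell_i(s)=\lim_{\varepsilon\to0}\ \operatorname*{ess\,inf}_{|t-s|<\varepsilon}h_i(t).
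\]
This function is bounded and lower semicontinuous, and $\ell_i\le h_i$ almost everywhere.

Let $p\in D(O)$ be such that each $\varphi_j(p)$ is a Lebesgue point of $h_j$. This holds for $v$-almost every $p$. Choose coordinates $(t,y)$ near $p$ with $t=\varphi_i$ and $y(p)=0$. For $j\ne i$, the gradient of $\varphi_j$ in $y$ does not vanish. Hence, for small $\varepsilon$ and $|t-\varphi_i(p)|<\varepsilon$, the map $\varphi_j(t,\cdot)$ sends the uniform law on $\{|y|<\varepsilon\}$ to a law with density $O(1/\varepsilon)$, carried within $O(\varepsilon)$ of $\varphi_j(p)$. The corresponding average of $h_j\circ\varphi_j$ thus tends to $h_j(\varphi_j(p))$, uniformly in these $t$. Averaging the first inequality of \eqref{limit} over $y$, for almost every $t$, gives $\ell_i(\varphi_i(p))\ge-\sum_{j\ne i}h_j(\varphi_j(p))$. That is,
\[
0\le(h_i-\ell_i)\circ\varphi_i\le h^\oplus\qquad v\text{-a.e.\ on }D(O).
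\]
By Proposition \ref{web}(1) and \eqref{trim}, there are measures $\sigma\ll v$ on $D(O)$ with $d(\sigma,\tau)$ arbitrarily small. Integrate the last inequality against them. Both integrals depend only on the marginals of $\sigma$, so in the limit
\[
0\le\int(h_i-\ell_i)\,a_i\,d\lambda_1\le\int h^\oplus\,d\tau=0 .
\]
Therefore $\ell^\oplus=h^\oplus$ almost everywhere for both $\tau$ and $\omega$.

The set $\{\ell^\oplus>0\}\cap D(O)$ is open in $D$ and $\mu$-null, so it is empty. Hence $\int h^\oplus\,d\omega=\int\ell^\oplus\,d\omega\le0$, contrary to \eqref{limit}.
\end{proof}

\subsection{Construction of the density}

\begin{proof}[Proof of Proposition \ref{web}(2) and (3)]
Let $\omega^l$ and $P_l=P(O^l)$ belong to the tuples $O^1,O^2,\dots$ of Lemma \ref{cores}. Choose the densities $a_i^{O^l}$ increasing in $l$. They converge to $\mu_i$ almost everywhere. So the sets $P_l$ increase, and their union carries every measure on $\Omega$ whose marginals are at most those of $\mu$.

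By Lemma \ref{harnack}, there are $c_l>0$ such that $\beta=\sum_lc_l\omega^l$ satisfies $\int g^\oplus\,d\beta\le\int g^\oplus\,d\mu$ whenever $g$ is continuous and $g^\oplus\ge0$ on $\Omega$. In particular, $\beta$ is finite. The functional $g^\oplus\mapsto\int g^\oplus\,d(\mu-\beta)$ is positive on a subspace of $C(\Omega)$ containing the constants. By the Hahn--Banach theorem, it is represented by a positive measure $\mu'$ on $\Omega$. Then $\mu_i'+\beta_i=\mu_i$ for every $i$.

Write $\mu'=\sum_l\tau^l$ with $\tau^l$ carried by $P_l$. Proposition \ref{web}(1) and Lemma \ref{repair} give signed measures $\theta^l\ll v$ with the marginals of $\tau^l$ and with $\theta^l\ge-\frac12c_l\omega^l$. Put
\[
\rho_\circ=\sum_l\big(c_l\omega^l+\theta^l\big).
\]
This is a sum of positive measures. It is absolutely continuous with respect to $v$ and has the marginals of $\mu$, so it is carried by $P\cap D$. Also $\rho_\circ\ge\beta/2$, and $\beta$ is equivalent to $v|_P$. By Lemma \ref{thick}, $v|_P$ charges every nonempty open subset of $D$. This proves (2). Finally, $\omega^l\le(2/c_l)\rho_\circ$, so Lemma \ref{repair} gives (3).
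\end{proof}

\end{document}
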